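\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\hb}{h_{\textnormal{b}}}
\newcommand{\Typ}[1]{\mathcal{T}_{#1}^{(n)}}

\begin{document}
\title{A Short Coupling Proof for Cooperative Detection with Variable-Length Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\sloppy
\maketitle

\begin{abstract}
Hamad, Wigger, and Sarkiss found the optimal type-II error exponent for testing against independence with two cooperating sensors under expected rate constraints, when the observations of the sensors and the detector form a Markov chain. We give a simpler proof of their theorem, for all finite alphabets, all nonnegative rates, and all type-I error thresholds $\epsilon\in(0,1)$. The converse conditions on acceptance and then couples the conditioned source to a memoryless one. With respect to the memoryless source, the messages satisfy the required Markov chains exactly. The usual weak converse and Fano's inequality therefore finish the proof, and they give an explicit bound at finite blocklength.
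\end{abstract}

\section{Introduction}

In distributed hypothesis testing, a detector chooses between two joint distributions using its own observation and rate-limited messages from remote sensors. Following \cite{AC,Han}, one fixes a threshold $\epsilon$ on the type-I error probability and seeks the fastest exponential decay of the type-II error probability. For testing against independence with one sensor, Salehkalaibar and Wigger \cite{SW} showed that limiting the expected message length, rather than the maximum length, amounts to dividing the rate by $1-\epsilon$.

Hamad, Wigger, and Sarkiss \cite{HWS} proved the same for the two-sensor network of Zhao and Lai \cite{ZL}, in which the second sensor hears the message of the first. Their theorem assumes that the sensors' observations $X_1^n,X_2^n$ and the detector's observation $Y^n$ are memoryless, have finite alphabets, and satisfy
\begin{equation}
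X_1^n\leftrightarrow X_2^n\leftrightarrow Y^n.
\end{equation}

The hard part of the theorem is the converse. In \cite{HWS} it combines a change of measure \cite{GE,TW} with the blowing-up lemma. Later work of the same authors on multi-hop networks \cite{HWSitw,HWShop,HWStyp} avoids the blowing-up lemma by conditioning all the observations on being typical and accepted. This is the simplest earlier method that we know for such results. Conditioning, however, destroys both the memorylessness of the source and its Markov structure. All these proofs therefore estimate the entropies of the conditioned source, show that the Markov chains reappear as $n\to\infty$, and extract a convergent subsequence of single-letter distributions.

In this paper, one coupling replaces these three steps. We keep the conditioned messages and attach to them a new, exactly memoryless source, generated in the order in which the terminals act. Because of this order, the messages are outputs of randomized encoders for the new source, and the weak converse applies to them as it stands. The only loss is that the detector's sequence changes in $O(\sqrt n)$ positions on average.

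The tools themselves are known. The coupling is the sequential one with which Marton proved the blowing-up lemma and its extension to Markov chains \cite{Marton86,Marton96}; we derive what we need from Pinsker's inequality. Kosut and Kliewer \cite{KK} used a causal coupling of this kind, together with an additional low-rate link, to obtain strong converses for channel networks. Polyanskiy and Wu \cite{PW} combined Marton's and Fano's inequalities to replace a sequence by a memoryless one in outer bounds. Our contribution is the observation that in the present network the coupling restores the source distribution and both Markov chains at once, without altering the messages. The achievability scheme is essentially that of \cite{ZL,HWS}. We include it, with the zero-rate cases, so that the proof is complete.

\textit{Notation:}
We write $\log$ for the base-2 logarithm, $\hb$ for binary entropy, and $\|P-Q\|=\frac12\sum_a|P(a)-Q(a)|$. The $n$-fold product of a pmf or channel $P$ is $P^n$. Bit-strings are set in sans serif, $\len(\m)$ is the length of $\m$, and $\{0,1\}^\star$ contains the empty string. Typical sets $\Typ{\nu}$ are as in \cite[Ch.~2]{EGK}.

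\section{System Model}

Let $P_{X_1X_2Y}=P_{X_1}P_{X_2|X_1}P_{Y|X_2}$ be a pmf on a finite set $\mathcal X_1\times\mathcal X_2\times\mathcal Y$, and let $P_{X_1X_2}$ and $P_Y$ be its marginals. The two hypotheses are
\begin{align}
\mathcal H=0&:\quad (X_1^n,X_2^n,Y^n)\sim P_{X_1X_2Y}^n,\label{eq:H0}\\
\mathcal H=1&:\quad (X_1^n,X_2^n,Y^n)\sim P_{X_1X_2}^n\,P_Y^n.\label{eq:H1}
\end{align}
A \emph{scheme} of blocklength $n$ consists of three functions, with which Transmitter~1, Transmitter~2, and the Receiver compute
\begin{align}
\M_1&=\phi_1^{(n)}(X_1^n)\in\{0,1\}^\star,\\
\M_2&=\phi_2^{(n)}(X_2^n,\M_1)\in\{0,1\}^\star,\\
\hat{\mathcal H}&=g^{(n)}(\M_1,\M_2,Y^n)\in\{0,1\}.
\end{align}
Its error probabilities are $\alpha_n\triangleq\Pr[\hat{\mathcal H}=1|\mathcal H=0]$ and $\beta_n\triangleq\Pr[\hat{\mathcal H}=0|\mathcal H=1]$. We call the scheme \emph{admissible} if
\begin{equation}\label{eq:adm}
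\alpha_n\le\epsilon\quad\text{and}\quad \E[\len(\M_i)]\le nR_i,\quad i=1,2.
\end{equation}

\begin{definition}
The optimal exponent $\theta_\epsilon^*(R_1,R_2)$ is the supremum of $\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}$ over all sequences of admissible schemes.
\end{definition}

\begin{remark}
Our converse also bounds the limit superior, so either limit may be used. As in the proofs of \cite{HWS}, we take $0<\epsilon<1$. The endpoints are degenerate: $\epsilon=1$ permits $\beta_n=0$, and $\epsilon=0$ forces $\beta_n=1$ if $P_{X_1X_2Y}$ has full support.
\end{remark}

\section{Main Results}

By \emph{test channels} we mean conditional pmfs $P_{U_1|X_1}$ and $P_{U_2|U_1X_2}$ with finite output alphabets. They define the pmf
\begin{equation}\label{eq:joint}
P_{X_1X_2}\,P_{Y|X_2}\,P_{U_1|X_1}\,P_{U_2|U_1X_2},
\end{equation}
under which $U_1\leftrightarrow X_1\leftrightarrow(X_2,Y)$ and $U_2\leftrightarrow(U_1,X_2)\leftrightarrow(X_1,Y)$. For $r_1,r_2\ge0$, let
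\begin{equation}\label{eq:F}
F(r_1,r_2)\triangleq\sup_{\substack{P_{U_1|X_1},\,P_{U_2|U_1X_2}\colon\\ I(U_1;X_1)\le r_1\\ I(U_2;X_2|U_1)\le r_2}} I(U_1U_2;Y).
\end{equation}
The following is \cite[Theorem~1]{HWS}.

\begin{thm}\label{thm1}
For the finite-alphabet problem \eqref{eq:H0}--\eqref{eq:H1}, every $\epsilon\in(0,1)$, and all $R_1,R_2\ge0$,
\begin{equation}
\theta_\epsilon^*(R_1,R_2)=F\left(\frac{R_1}{1-\epsilon},\frac{R_2}{1-\epsilon}\right),
\end{equation}
and the supremum defining $F$ is a maximum.
\end{thm}
\begin{IEEEproof}
Sections~\ref{sec:ach} and~\ref{sec:conv} give the two inequalities. The last claim is part (b) of the next lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:F}
(a) Given test channels and $s\in(0,1]$, there are test channels for which all three mutual informations in \eqref{eq:F} are multiplied by $s$. Hence
\begin{equation}\label{eq:scale}
F(cr_1,cr_2)\le cF(r_1,r_2),\qquad c\ge1.
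\end{equation}
(b) The supremum in \eqref{eq:F} is attained with $|\mathcal U_1|\le|\mathcal X_1|+2$ and $|\mathcal U_2|\le|\mathcal X_2|+1$.
\end{lemma}
\begin{IEEEproof}
(a) With probability $1-s$, independently of everything else, replace both $U_1$ and $U_2$ by a new erasure symbol. Since $U_1$ reveals the erasure, the form \eqref{eq:joint} is kept. Taking $s=1/c$ gives \eqref{eq:scale}.

(b) This part is standard and is not used in Sections~\ref{sec:ach} and~\ref{sec:conv}. By the support lemma \cite[App.~C]{EGK}, the averages of $d$ continuous functions under a distribution on a connected compact set are reproduced by a distribution on at most $d$ points. Apply it first to the points $(P_{X_1|U_1=u_1},P_{U_2|X_2,U_1=u_1})$, preserving $P_{X_1}$, $H(X_1|U_1)$, $I(U_2;X_2|U_1)$, and $H(Y|U_1U_2)$. Here $d=|\mathcal X_1|+2$. Then, for each $u_1$, apply it to the points $P_{X_2|U_1=u_1,U_2=u_2}$, preserving $P_{X_2|U_1=u_1}$, $H(X_2|U_2,U_1=u_1)$, and $H(Y|U_2,U_1=u_1)$. Here $d=|\mathcal X_2|+1$. The three mutual informations are unchanged. On these alphabets, \eqref{eq:F} maximizes a continuous function over a nonempty compact set.
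\end{IEEEproof}

\section{Achievability Proof}\label{sec:ach}

We use three textbook properties of typical sequences \cite[Sec.~2.5 and Lemma~3.3]{EGK}. Fix a pmf $P_{ABC}$ on a finite set and $\mu>0$. For all sufficiently small $0<\nu<\nu'$, the following hold as $n\to\infty$, the first two uniformly in $(a^n,b^n)\in\Typ{\nu}$.

(T1) If $C^n\sim P^n_{C|AB}(\cdot|a^n,b^n)$, then $(a^n,b^n,C^n)\in\Typ{\nu'}$ with probability tending to 1.

(T2) Draw $2^\ell$ independent sequences $C^n\sim P^n_{C|A}(\cdot|a^n)$, where $\ell\ge n(I(B;C|A)+\mu)$. With probability tending to 1, one of them satisfies $(a^n,b^n,C^n)\in\Typ{\nu'}$. If $I(B;C|A)=0$, then $\ell=0$ suffices, by (T1).

(T3) If $C^n\sim P_C^n$, then for every $a^n$ the probability that $(a^n,C^n)\in\Typ{\nu'}$ is at most $2^{-n(I(A;C)-\mu)}$.

\smallskip
Take test channels for which $I_1\triangleq I(U_1;X_1)$ and $I_2\triangleq I(U_2;X_2|U_1)$ satisfy $(1-\epsilon)I_i\le R_i$. Call Transmitter~$i$ \emph{active} if $I_i>0$. Sending empty strings and always declaring $0$ is admissible and has exponent 0. Since $I(U_1U_2;Y)\le I_1+I_2$, we may thus assume that some transmitter is active. Let $j$ be the first active one.

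By Lemma~\ref{lem:F}(a), at an arbitrarily small loss in $I(U_1U_2;Y)$, we may also assume that $(1-\epsilon)I_i<R_i$ for active $i$. Choose $\mu\in(0,\epsilon)$ so small that
\begin{equation}\label{eq:slack}
(1-\epsilon+\mu)(I_i+\mu)<R_i\quad\text{for active } i.
\end{equation}
Set $\ell_i=\lceil n(I_i+\mu)\rceil$ for active $i$ and $\ell_i=0$ otherwise, and fix sufficiently small $0<\nu_0<\dots<\nu_4$.

Draw independent codewords $u_1^n(\m_1)\sim P_{U_1}^n$ for $\m_1\in\{0,1\}^{\ell_1}$. Given these, draw independent codewords $u_2^n(\m_2|\m_1)\sim P^n_{U_2|U_1}(\cdot|u_1^n(\m_1))$ for all $\m_1$ and all $\m_2\in\{0,1\}^{\ell_2}$. We start with a fixed-length scheme, in which a transmitter whose search fails sends $\ell_i$ zeros.

\noindent\underline{Transmitter 1} sends the first $\m_1$ with $(u_1^n(\m_1),X_1^n)\in\Typ{\nu_1}$. Write $U_1^n=u_1^n(\M_1)$.

\noindent\underline{Transmitter 2} sends the first $\m_2$ with $(U_1^n,u_2^n(\m_2|\M_1),X_2^n)\in\Typ{\nu_3}$. Write $U_2^n=u_2^n(\M_2|\M_1)$.

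\noindent\underline{The Receiver} declares $0$ if and only if $(U_1^n,U_2^n,Y^n)\in\Typ{\nu_4}$.

Since $I_j>0$, the variable $X_j$ is not constant, so the largest atom of $P_{X_j}^n$ tends to 0. Hence there are sets $\mathcal S_n\subseteq\mathcal X_j^n$ with $P_{X_j}^n(\mathcal S_n)\to\epsilon-\mu$. The variable-length scheme makes one exception to the rules above: if $X_j^n\in\mathcal S_n$, both messages are empty and the Receiver declares $1$. This can be implemented because a transmitter before $j$ always sends the empty string, and the terminals after $j$ recognize the exception from $\M_j$ being empty.

\subsection{Analysis}

Consider the fixed-length scheme with random codebooks under $\mathcal H=0$. The law of large numbers gives $\Pr[X_1^n\in\Typ{\nu_0}]\to1$. In turn, each of the following events has probability tending to 1:
\begin{align*}
(U_1^n,X_1^n)&\in\Typ{\nu_1}&&\text{by (T2)},\\
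(U_1^n,X_2^n)&\in\Typ{\nu_2}&&\text{by (T1)},\\
(U_1^n,U_2^n,X_2^n)&\in\Typ{\nu_3}&&\text{by (T2)},\\
(U_1^n,U_2^n,Y^n)&\in\Typ{\nu_4}&&\text{by (T1)}.
\end{align*}
Here (T1) applies because $X_2^n\sim P^n_{X_2|X_1}(\cdot|X_1^n)$ given $(U_1^n,X_1^n)$, and $Y^n\sim P^n_{Y|X_2}(\cdot|X_2^n)$ given $(U_1^n,U_2^n,X_2^n)$. We can therefore fix codebooks whose type-I error probability tends to 0. Under $\mathcal H=1$, the sequence $Y^n$ is independent of $(U_1^n,U_2^n)$, so (T3) gives
\begin{equation}\label{eq:achbeta}
\beta_n\le2^{-n(I(U_1U_2;Y)-\mu)}.
\end{equation}

The exception only removes acceptances, so \eqref{eq:achbeta} also holds for the variable-length scheme. For that scheme,
\begin{align}
\alpha_n&\le\epsilon-\mu+o(1),\\
\E[\len(\M_i)]&=(1-\epsilon+\mu+o(1))\,\ell_i.
\end{align}
By \eqref{eq:slack}, it is admissible for all large $n$. For the remaining $n$, use the trivial scheme. Letting $\mu\to0$ and taking the supremum over test channels gives the lower bound in Theorem~\ref{thm1}. \hfill$\blacksquare$

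\section{Converse Proof to Theorem~\ref{thm1}}\label{sec:conv}

Fix an admissible scheme of blocklength $n$. Put $r_i\triangleq R_i/(1-\epsilon)$ and $\M\triangleq(\M_1,\M_2)$. Let $(\tilde X_1^n,\tilde X_2^n,\tilde Y^n)$ have the law of the observations given $\mathcal H=0$ and $\hat{\mathcal H}=0$, and let $\tilde\M=(\tilde\M_1,\tilde\M_2)$ be the messages computed from them. Since $\alpha_n\le\epsilon$, we have pointwise
\begin{equation}\label{eq:dom}
P_{\tilde X_1^n\tilde X_2^n\tilde Y^n}\le\frac{P_{X_1X_2Y}^n}{1-\epsilon}.
\end{equation}
In particular, $P_{\tilde\M}\le P_\M/(1-\epsilon)$ and $P_{\tilde Y^n}\le P_Y^n/(1-\epsilon)$.

\subsection{Bounding the Rates and the Type-II Error Probability}

The two bounds of this subsection are obtained as in \cite{HWS} and \cite{HWSitw}, respectively. By \eqref{eq:adm} and \eqref{eq:dom}, the length $L_i\triangleq\len(\tilde\M_i)$ has mean at most $nr_i$. There are $2^l$ strings of length $l$, and the geometric distribution maximizes entropy on $\{0,1,\dots\}$ for a given mean. Thus
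\begin{equation*}
H(\tilde\M_i)\le\E[L_i]+H(L_i)\le nr_i+\log\big(e(1+nr_i)\big).
\end{equation*}
If $r_i=0$, then $\tilde\M_i$ is empty and has entropy 0. In all cases,
\begin{equation}\label{eq:rates}
H(\tilde\M_i)\le nc_nr_i,\qquad i=1,2,
\end{equation}
where
\begin{equation}
c_n\triangleq1+\sum_{i\colon r_i>0}\frac{\log(e(1+nr_i))}{nr_i}.
\end{equation}

The set $\mathcal A\triangleq\{(\m,y^n)\colon g^{(n)}(\m,y^n)=0\}$ has probability 1 under $P_{\tilde\M\tilde Y^n}$ and probability $\beta_n$ under $P_\M P_Y^n$. Data processing for divergence, applied to the indicator of $\mathcal A$, gives
\begin{equation}\label{eq:beta}
I(\tilde\M;\tilde Y^n)\ge\log\frac1{(P_{\tilde\M}P_{\tilde Y^n})(\mathcal A)}\ge\log\frac{(1-\epsilon)^2}{\beta_n}.
\end{equation}

\subsection{Coupling with a Memoryless Source}

\begin{lemma}\label{lem:coupling}
A triple $(\tilde X_1^n,\tilde X_2^n,\tilde Y^n)$ satisfying \eqref{eq:dom} can be coupled with a triple $(\bar X_1^n,\bar X_2^n,\bar Y^n)$ so that:
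\begin{enumerate}
\item[(i)] $\bar X_1^n\sim P_{X_1}^n$;
\item[(ii)] $\bar X_2^n\sim P_{X_2|X_1}^n(\cdot|\bar X_1^n)$ given $(\tilde X_1^n,\bar X_1^n)$;
\item[(iii)] $\bar Y^n\sim P_{Y|X_2}^n(\cdot|\bar X_2^n)$ given $(\tilde X_1^n,\bar X_1^n,\tilde X_2^n,\bar X_2^n)$;
\end{enumerate}
and
\begin{equation}\label{eq:close}
\frac1n\sum_{t=1}^n\Pr[\tilde Y_t\ne\bar Y_t]\le\delta_n\triangleq\sqrt{\frac3{2n}\ln\frac1{1-\epsilon}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $X_3$ for $Y$, let $X_0$, $\tilde X_{0,t}$, and $\bar X_{0,t}$ all equal one constant, and put $W_k\triangleq P_{X_k|X_{k-1}}$ for $k=1,2,3$. Order the $3n$ indices $(k,t)$ lexicographically, so that all of $X_1^n$ comes first, then $X_2^n$, and then $Y^n$. Let $Q_{k,t}$ be the conditional pmf of $\tilde X_{k,t}$ given the preceding tilded symbols. It is a function of those symbols.

Generate the pairs $(\tilde X_{k,t},\bar X_{k,t})$ in this order. Given all preceding pairs, draw the next one from a maximal coupling of
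\begin{equation*}
Q_{k,t}\quad\text{and}\quad W_k(\cdot|\bar X_{k-1,t}),
\end{equation*}
that is, a coupling whose entries differ with probability equal to the total variation distance. The tilded symbols then have the prescribed joint law. Each $\bar X_{k,t}$ has law $W_k(\cdot|\bar X_{k-1,t})$ given all preceding pairs, which gives (i)--(iii).

Define
\begin{align*}
p_{k,t}&\triangleq\Pr[\tilde X_{k,t}\ne\bar X_{k,t}],\\
d_{k,t}&\triangleq\|Q_{k,t}-W_k(\cdot|\tilde X_{k-1,t})\|.
\end{align*}
If the pair $(k-1,t)$ agrees, then the pair $(k,t)$ differs with conditional probability $d_{k,t}$. Hence
\begin{equation}\label{eq:rec}
p_{k,t}\le p_{k-1,t}+\E[d_{k,t}],\qquad p_{0,t}=0.
\end{equation}
Pinsker's inequality, the chain rule for divergence, and \eqref{eq:dom} give, in this order,
\begin{align}
\sum_{k,t}\E[d_{k,t}^2]&\le\frac{\ln2}2\sum_{k,t}\E\big[D\big(Q_{k,t}\big\|W_k(\cdot|\tilde X_{k-1,t})\big)\big]\nonumber\\
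&=\frac{\ln2}2\,D\big(P_{\tilde X_1^n\tilde X_2^n\tilde Y^n}\big\|P_{X_1X_2Y}^n\big)\nonumber\\
&\le\frac12\ln\frac1{1-\epsilon}.
\end{align}
By \eqref{eq:rec} and the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_tp_{3,t}\le\sum_{k,t}\E[d_{k,t}]\le\Big(3n\sum_{k,t}\E[d_{k,t}^2]\Big)^{1/2}\le n\delta_n,
\end{equation*}
which is \eqref{eq:close}.
\end{IEEEproof}

\subsection{Single-Letter Bound for the Memoryless Source}

Apply Lemma~\ref{lem:coupling}, with $\tilde\M$ still computed from the tilded sequences. By (i)--(iii), the triples $Z_t\triangleq(\bar X_{1,t},\bar X_{2,t},\bar Y_t)$ are i.i.d.\ with law $P_{X_1X_2Y}$. We can now follow the usual weak converse \cite{AC,ZL}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define the finitely valued variables
\begin{equation}
U_1\triangleq(\tilde\M_1,Z^{T-1},T),\qquad U_2\triangleq\tilde\M_2,
\end{equation}
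and write $Z_T=(\bar X_1,\bar X_2,\bar Y)$. Since the $Z_t$ are i.i.d., the chain rule gives
\begin{align}
H(\tilde\M_1)&\ge I(\tilde\M_1;Z^n)=nI(U_1;Z_T)\nonumber\\
&\ge nI(U_1;\bar X_1),\label{eq:s1}\\
H(\tilde\M_2)&\ge I(\tilde\M_2;Z^n|\tilde\M_1)=nI(U_2;Z_T|U_1)\nonumber\\
&\ge nI(U_2;\bar X_2|U_1),\label{eq:s2}\\
I(\tilde\M;\bar Y^n)&=\sum_{t=1}^nI(\tilde\M\bar Y^{t-1};\bar Y_t)\le nI(U_1U_2;\bar Y).\label{eq:s3}
\end{align}

The message $\tilde\M_1$ is a function of $\tilde X_1^n$. So by (ii) and (iii), given $(\tilde\M_1,\bar X_1^n)$, the pairs $(\bar X_{2,t},\bar Y_t)$ are independent with laws $P_{X_2Y|X_1}(\cdot|\bar X_{1,t})$. Likewise, $\tilde\M$ is a function of $(\tilde X_1^n,\tilde X_2^n)$. So by (iii), given $(\tilde\M,\bar X_1^n,\bar X_2^n)$, the $\bar Y_t$ are independent with laws $P_{Y|X_2}(\cdot|\bar X_{2,t})$. We obtain the exact Markov chains
\begin{equation}\label{eq:chains}
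U_1\leftrightarrow\bar X_1\leftrightarrow\bar X_2,\qquad (U_1,U_2)\leftrightarrow\bar X_2\leftrightarrow\bar Y.
\end{equation}

As in \cite{HWS}, the joint law of $U_2$ and $\bar X_1$ plays no role. Indeed, use $P_{U_1|\bar X_1}$ and $P_{U_2|U_1\bar X_2}$ as test channels in \eqref{eq:joint}. By the first chain in \eqref{eq:chains}, the resulting pmf reproduces the law of $(U_1,\bar X_1,\bar X_2)$, and hence that of $(U_1,U_2,\bar X_2)$. By the second chain, it also reproduces the law of $(U_1,U_2,\bar X_2,\bar Y)$. The three mutual informations in \eqref{eq:F} are thus the ones at the ends of \eqref{eq:s1}--\eqref{eq:s3}. With \eqref{eq:rates} and \eqref{eq:scale}, this yields
\begin{equation}\label{eq:weak}
\frac1nI(\tilde\M;\bar Y^n)\le F(c_nr_1,c_nr_2)\le c_nF(r_1,r_2).
\end{equation}

\subsection{The Limit $n\to\infty$}

Let $n$ be large enough that $\delta_n\le1/2$. By the chain rule, Fano's inequality, the concavity of $\hb$, and \eqref{eq:close},
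\begin{align}
I(\tilde\M;\tilde Y^n)-I(\tilde\M;\bar Y^n)&\le H(\tilde Y^n|\bar Y^n)\le\sum_{t=1}^nH(\tilde Y_t|\bar Y_t)\nonumber\\
&\le n\big(\hb(\delta_n)+\delta_n\log|\mathcal Y|\big).\label{eq:fano}
\end{align}
By \eqref{eq:beta}, \eqref{eq:weak}, and \eqref{eq:fano}, every admissible scheme of such a blocklength satisfies
\begin{align}
\frac1n\log\frac1{\beta_n}&\le c_nF(r_1,r_2)+\hb(\delta_n)+\delta_n\log|\mathcal Y|\nonumber\\
&\quad+\frac2n\log\frac1{1-\epsilon}.
\end{align}
The right-hand side is $F(r_1,r_2)+O(n^{-1/2}\log n)$. Letting $n\to\infty$ gives the upper bound in Theorem~\ref{thm1}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AC}
R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.

\bibitem{Han}
T.~S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, pp.~759--772, 1987.

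\bibitem{SW}
S.~Salehkalaibar and M.~Wigger, ``Distributed hypothesis testing with variable-length coding,'' arXiv:2005.08610, 2020.

\bibitem{HWS}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Cooperative multi-sensor detection under variable-length coding,'' in \emph{Proc. 2020 IEEE Inf. Theory Workshop}; arXiv:2010.09616.

\bibitem{ZL}
W.~Zhao and L.~Lai, ``Distributed testing with cascaded encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~7339--7348, 2018.

\bibitem{GE}
W.~Gu and M.~Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{TW}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, pp.~689--703, 2020.

\bibitem{HWSitw}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using change of measure and asymptotic Markov chains,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022, pp.~535--540; arXiv:2205.08910.

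\bibitem{HWShop}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Multi-hop network with multiple decision centers under expected-rate constraints,'' arXiv:2208.14243, 2022.

\bibitem{HWStyp}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289, 2023.

\bibitem{Marton86}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{Marton96}
K.~Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, no.~2, pp.~857--866, 1996.

\bibitem{KK}
O.~Kosut and J.~Kliewer, ``Strong converses are just edge removal properties,'' arXiv:1706.08172, 2017.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419, 2015.

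\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}
\end{document}
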